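\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nlc}{n_\mathrm{lc}}

\title{Finite design catalogs and near-linear-time global\\ $\varepsilon$-optimization of bounded-width frame structures}
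\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-weight design of frames under compliance constraints is non-convex, and the available global methods come with no polynomial bound on their cost. We prove that every substructure has a finite catalog: all designs within a weight budget are matched or exceeded in condensed stiffness by a list of designs within $1+\eps$ times that budget. The length of the list depends only on $\eps$, the size of the interface, and the degree of the stiffness polynomials. For frames of bounded treewidth whose load cases combine a bounded number of load patterns, this yields a randomized algorithm that always returns an exactly feasible design within a factor $1+\eps$ of the global minimum. After a one-dimensional search for the scale of the optimum, its expected number of arithmetic operations is near-linear in the number of elements and polynomial in $1/\eps$. No feasibility margin, conditioning bound, or hypothesis on the minimizers is needed. A deterministic polynomial-time variant also admits arbitrarily many positions of a moving load. The exponent of $1/\eps$ is quadratic in the width, which counts interface degrees of freedom and load patterns. For deterministic algorithms, we show that this is optimal under the exponential time hypothesis.
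\end{abstract}

\section{Introduction}

A basic task of structural optimization is to find the lightest structure that is stiff enough under given loads \citep{Bendsoe2004}. For trusses, convex programming accomplishes it. In frames, the bending stiffness grows with the square or the cube of the cross-section area. Convexity is then lost, and practice relies on local and heuristic methods \citep{Saka2013}.

Two families of global methods exist for continuous cross-sections. \citet{Toragay2022} applied branch-and-bound to a mixed-integer quadratic model. \citet{Murota2010} and \citet{Tyburec2021} used hierarchies of semidefinite relaxations. For weight minimization under compliance constraints, \citet{Tyburec2023} scaled the first-order moments of each relaxation to a feasible design, and so enclosed the optimum between two bounds. They showed that the bounds meet in the limit when the minimizers form a convex set. With members of prescribed stiffness, their scaling requires an additional assumption.

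These relaxations solve only small problems. Later work extended them to vibration constraints \citep{Tyburec2024}, and reduced their size by term sparsity \citep{Handa2025a} and by decomposing the matrix inequality along substructures \citep{Handa2025b}; see also \citet{Kocvara2021} and \citet{Zheng2023}. To our knowledge, none of these results bounds the cost of a given relative optimality gap by a polynomial in the number of elements, even for a multi-story frame with one bay.

Such a frame has bounded treewidth, which suggests dynamic programming. For general polynomial programs of bounded treewidth, \citet{Bienstock2018} obtained polynomial-size linear programs whose solutions violate each constraint by at most $\eps$ times the norm of its coefficients. They also showed that such violations cannot be avoided in general. For frames, a tolerance of this kind gives neither a feasible design nor a relative bound on the weight, see Section~\ref{sec:part}. The closest relative guarantee that we know is the approximation scheme of \citet{Chan2019} for selecting edges in a series-parallel resistor network. There, each subnetwork is described by a single resistance.

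\subsection{Aims and novelty}

We show that, at bounded width, an exactly feasible and globally $\eps$-optimal frame costs only polylogarithmically more than one finite element analysis. Here, the width $k$ is the largest number of degrees of freedom in an element or on a substructure interface, plus the number of independent load patterns. For $n$ elements and stiffness polynomials of a fixed degree, the results are as follows.
\begin{enumerate}
\item Every substructure with $k$ interface coordinates has, for each weight budget, a catalog of $(2k/\eps)^{O(k^2)}$ designs (Theorem~\ref{th:catalog}). Its interior may have any size and topology.
\item Given a balanced substructuring of width $k$ and a rough scale of the optimum, a feasible design of at most $1+\eps$ times the minimum weight is found in $(n+\nlc)(2k\log_2 n/\eps)^{O(k^2)}$ expected arithmetic operations (Theorem~\ref{th:main}). Here, $\nlc$ is the number of load cases.
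\item A deterministic scheme, polynomial for fixed $k$, lets each load case contain an additional load on one element (Theorem~\ref{th:moving}).
\item Under the exponential time hypothesis, no deterministic scheme has exponent $o(k^2)$, already for continuous beams with fixed spans and linked areas (Theorem~\ref{th:lower}).
\end{enumerate}

The main idea replaces the scaling step of \citet{Tyburec2023}. Rather than enlarging each design in proportion to itself, we add one common light reinforcement to a whole family of designs. A suitable reinforcement confines the stiffness of all of them to a bounded range, and it creates a surplus that absorbs rounding errors within this range. Helly's theorem shows that it can be assembled from boundedly many members of the family.

Several surrounding tools are known. We trim the states of a dynamic program as in \citet{Ibarra1975}, merge and reduce along a balanced tree as in \citet{Agarwal2004}, and sample as in \citet{Clarkson1995}. Catalogs are related to approximate Pareto sets \citep{Papadimitriou2000} and to spectral spanners \citep{Indyk2020}. Those objects dominate only up to a factor, whereas a catalog dominates exactly and places the whole error in the weight.

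Section~\ref{sec:cond} recalls static condensation, and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:properties} and~\ref{sec:catalog} construct the catalogs. Sections~\ref{sec:algorithm} and~\ref{sec:moving} present the two algorithms, and Section~\ref{sec:lower} the lower bounds. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:discussion} discusses limitations.

\section{Static condensation}\label{sec:cond}

For a symmetric matrix $\bA$, we write $\bA[\bz]=\bz^\T\bA\bz$. The notation $\bA\succeq\bA'$ means that $\bA-\bA'$ is positive semidefinite. Matrices with different index sets are padded by zeros before they are added.

\begin{definition}
Let $\bA$ be indexed by a finite set $V$, and let $B\subseteq V$. The matrix $\bA$ is \emph{condensable} onto $B$ if $\inf\{\bA[\bz]:\bz_B=\bx\}$ is finite for every $\bx\in\R^B$.
\end{definition}

With $I=V\setminus B$, this holds if and only if $\bA_{II}\succeq0$ and $\mathrm{Im}(\bA_{IB})\subseteq\mathrm{Im}(\bA_{II})$. The infimum is then attained and equals $\mathcal C_B(\bA)[\bx]$, where
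\begin{equation}
\mathcal C_B(\bA)=\bA_{BB}-\bA_{BI}\bA_{II}^\dagger\bA_{IB}
\end{equation}
is the generalized Schur complement. Symmetric Gaussian elimination tests condensability and computes $\mathcal C_B(\bA)$ in $O(|V|^3)$ operations. Three standard properties follow from the variational definition, cf.\ \citet{Anderson1975}. Let $\bA$ be condensable.
\begin{itemize}
\item[(C1)] If $\bA'\succeq\bA$, then $\bA'$ is condensable and $\mathcal C_B(\bA')\succeq\mathcal C_B(\bA)$.
\item[(C2)] If $\bA'$ is condensable and $0\le\lambda\le1$, then $(1-\lambda)\bA+\lambda\bA'$ is condensable, and its condensation is $\succeq(1-\lambda)\mathcal C_B(\bA)+\lambda\mathcal C_B(\bA')$.
\item[(C3)] If $\bv_B=\mb0$, then $\bA[\bv]\ge0$. If, in addition, $\bz$ attains the infimum, then $\bA[\bz+\bv]=\bA[\bz]+\bA[\bv]$.
\end{itemize}

For $\bD\succeq0$ and symmetric $\bX$, we put
\begin{equation}
\|\bX\|_{\bD}=\inf\{s\ge0:-s\bD\preceq\bX\preceq s\bD\}.
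\end{equation}
This is a norm on the linear space where it is finite.

\section{Methods}

\subsection{Optimization problem formulation}\label{sec:problem}

A design is a vector $\ba\in\R^n_{\ge0}$ of cross-section areas, with $n\ge2$. Its weight is $w(\ba)=\sum_e w_ea_e$, where $w_e>0$ is the product of density and length. \citet{Tyburec2023} minimize $w(\ba)$ subject to
\begin{equation}\label{eq:frame}
\begin{pmatrix}\overline c_j&-\mb f_j^\T\\-\mb f_j&\bK_j(\ba)\end{pmatrix}\succeq0,
\qquad
\bK_j(\ba)=\bK_{j,0}+\sum_{e=1}^n\sum_{i=1}^3\bK_{j,e}^{(i)}a_e^i,
\end{equation}
for $j\in\{1,\dots,\nlc\}$. Here, $\mb f_j$ are the loads, $\overline c_j$ the compliance bounds, and all coefficients of the stiffness matrices $\bK_j$ are positive semidefinite.

We use a more general form, in which the load amplitudes are additional coordinates. Element $e$ acts on an index set $V_e$. Every $V_e$ contains a common set $Q$ of $q$ \emph{load coordinates}, and $V=\bigcup_eV_e$. Let
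\begin{equation}\label{eq:G}
\bG(\ba)=\sum_{e=1}^n\bG_e(a_e),\qquad \bG_e(a_e)=\sum_{i=0}^p\bG_e^{(i)}a_e^i,
\end{equation}
with $p\ge1$ and symmetric matrices $\bG_e^{(i)}$ indexed by $V_e$. The following is assumed throughout.

\begin{assumption}\label{ass:psd}
$\bG_e^{(i)}\succeq0$ for all $e$ and all $i\ge1$. The matrices $\bG_e^{(0)}$ are arbitrary.
\end{assumption}

Given $\nlc\ge1$ vectors $\bm\xi_j$ that span $\R^Q$, we consider
\begin{subequations}\label{eq:problem}
\begin{align}
w^*=\min_{\ba\ge\mb0}\;&w(\ba)\\
\mathrm{s.t.}\;&\bG(\ba)[\bz]+\overline c_j\ge0\quad\text{for all $j$ and all $\bz\in\R^V$ with }\bz_Q=\bm\xi_j.\label{eq:constraint}
\end{align}
\end{subequations}

Suppose that the load cases in \eqref{eq:frame} share one stiffness matrix $\bK$. Write $\mb f_j=\mb F\bm\xi_j$, where the $q$ columns of $\mb F$, called \emph{load patterns}, form a basis of the span of the loads. Then \eqref{eq:frame} is \eqref{eq:constraint} with
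\begin{equation}\label{eq:arrow}
\bG(\ba)=\begin{pmatrix}\mb0&-\mb F^\T\\-\mb F&\bK(\ba)\end{pmatrix}.
\end{equation}
If the $\bK_j$ differ, we take the direct sum of one such matrix per load case, with $q=\nlc$ and $\bm\xi_j$ the unit vectors. A member of prescribed stiffness is an element with $\bG_e^{(i)}=\mb0$ for $i\ge1$. Members that must share one area form a single element. Finally, $Q=\emptyset$ and $\overline c_1=0$ give the inequality $\bG(\ba)\succeq0$ itself.

A \emph{substructure} is a non-empty set $\nu$ of elements. Its \emph{interface} $B_\nu$ consists of $Q$ and of the indices shared by an element in $\nu$ and an element outside $\nu$.

\begin{definition}
A design $\ba$ of $\nu$ is \emph{admissible} if $\sum_{e\in\nu}\bG_e(a_e)$ is condensable onto $B_\nu$. We denote the condensed matrix by $\bS_\nu(\ba)$. A design $\bb$ \emph{dominates} $\ba$ if both are admissible and $\bS_\nu(\bb)\succeq\bS_\nu(\ba)$.
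\end{definition}

By (C1), an admissible design $\ba$ is dominated by every $\bb\ge\ba$. We call this \emph{monotonicity}. Since the $\bm\xi_j$ span $\R^Q$, a design of the whole structure is feasible if and only if it is admissible and its condensed matrix $\bS$ satisfies $\bS[\bm\xi_j]+\overline c_j\ge0$ for all $j$. Hence, a design that dominates a feasible design is feasible.

\begin{proposition}\label{prop:nested}
Let $\nu$ be the disjoint union of substructures $\nu'$ and $\nu''$. A design $(\ba',\ba'')$ of $\nu$ is admissible if and only if $\ba'$ and $\ba''$ are admissible and $\bS_{\nu'}(\ba')+\bS_{\nu''}(\ba'')$ is condensable onto $B_\nu$. In that case,
\begin{equation}\label{eq:nested}
\bS_\nu(\ba',\ba'')=\mathcal C_{B_\nu}\bigl(\bS_{\nu'}(\ba')+\bS_{\nu''}(\ba'')\bigr).
\end{equation}
\end{proposition}
\begin{proof}
The indices of $\nu'$ outside $B_{\nu'}$ occur neither in $\nu''$ nor in $B_\nu$, and likewise for $\nu''$. Minimize over these two sets of indices first.
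\end{proof}

A \emph{substructuring tree} is a rooted tree whose leaves are the elements and whose other nodes have two children. We identify each node with the substructure below it. The \emph{width} $k$ is the maximum of all $|V_e|$ and of $|B_\nu|$ over all nodes. The height is denoted by $h$, so $h\ge\log_2n$. By \eqref{eq:nested}, an \emph{analysis} of a design of a node $\nu$, i.e., testing its admissibility and computing $\bS_\nu$, takes $O(pk^3|\nu|)$ operations.

Bounded treewidth provides such trees. Consider the graph on $V\setminus Q$ in which every $V_e\setminus Q$ is a clique, and let its treewidth be at most a constant $\omega$. A rooted binary tree decomposition with depth $O(\log n)$ and bags of size at most $3\omega+3$ can be computed in linear time \citep{Bodlaender1996,Bodlaender1998}. Assign each element to a bag containing $V_e\setminus Q$, and hang the elements of each bag below it on a balanced binary tree. Then split nodes with three children, delete branches without elements, and suppress nodes with one child. Every interface lies in the union of $Q$ and one bag, so
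\begin{equation}\label{eq:tw}
k\le3\omega+3+q,\qquad h=O(\log n).
\end{equation}

The feasible set of \eqref{eq:problem} is closed. We assume that it is non-empty and does not contain $\mb0$, so that $w^*>0$ is attained. Following \citet{Tyburec2023}, we find the scale of $w^*$ on a ray. Let $\tilde a_e=1/w_e$. There is a power of two $\tau$ such that $\tau\tilde\ba$ is infeasible and $2\tau\tilde\ba$ is feasible. Every design of weight at most $\tau$ is bounded by $\tau\tilde\ba$, and therefore
\begin{equation}\label{eq:scale}
\tau\le w^*\le2n\tau.
\end{equation}
Doubling and bisection on the exponent find $\tau$ with $O(\log(2+|\log_2\tau|))$ feasibility tests.

\subsection{Properties of the condensed matrix}\label{sec:properties}

In this section and the next, we fix a substructure with at most $k\ge1$ interface coordinates. We write $\bG$, $B$, and $\bS$ for its matrix, interface, and condensed matrix, and we put
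\begin{equation}
d=k(k+1)/2.
\end{equation}
The condensed matrices thus lie in a space of dimension at most $d$.

The sum of all designs in a family dominates each of them, but it may be very heavy. The first two propositions show that a few summands suffice. They use no property of $\bS$ other than monotonicity.

\begin{proposition}\label{prop:helly}
Every finite non-empty family $\mathcal A$ of admissible designs contains at most $(d+1)^2$ designs whose sum dominates every member of $\mathcal A$.
\end{proposition}
\begin{proof}
Write $\Sigma\mathcal J$ for the sum of a subfamily $\mathcal J$. Let $\mathcal P$ be the convex hull of the matrices $\bS(\Sigma\mathcal J)$ with $1\le|\mathcal J|\le d+1$. For $\ba\in\mathcal A$, consider the convex set
\[
\mathcal P_{\ba}=\{\bZ\in\mathcal P:\bZ\succeq\bS(\ba)\}.
\]
If $1\le|\mathcal J|\le d+1$, then $\bS(\Sigma\mathcal J)$ belongs to $\mathcal P_\ba$ for every $\ba\in\mathcal J$. By Helly's theorem, all the sets $\mathcal P_\ba$ have a common point $\bZ$. By Carath\'eodory's theorem, $\bZ$ is a convex combination of at most $d+1$ of the generating matrices $\bS(\Sigma\mathcal J_l)$. Let $\mathcal J$ be the union of these $\mathcal J_l$. Monotonicity gives $\bS(\Sigma\mathcal J)\succeq\bZ\succeq\bS(\ba)$ for all $\ba\in\mathcal A$.
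\end{proof}

At the price of a logarithm, such a sum can be found quickly.

\begin{proposition}\label{prop:sample}
For a family of $N\ge1$ admissible designs, a sum of at most $4d(1+\log_2N)$ members, repetitions allowed, that dominates the family can be found in $O(1+\log N)$ expected trials. Each trial forms and analyzes a sum of $4d$ members and makes at most $N$ comparisons of condensed matrices.
\end{proposition}
\begin{proof}
Consider any sequence $\ba^1,\dots,\ba^{4d+1}$ of admissible designs. Call $i$ \emph{exceptional} if $\ba^i$ is not dominated by $\sum_{l\ne i}\ba^l$. For each exceptional $i$, choose $\bx_i\neq\mb0$ with
\[
\bS(\ba^i)[\bx_i]>\bS\Bigl(\sum_{l\ne i}\ba^l\Bigr)[\bx_i].
\]
We claim that at most $d$ indices are exceptional. Otherwise, there is a non-trivial relation $\sum_i\lambda_i\bx_i\bx_i^\T=\mb0$ among them. Taking the trace shows that both signs occur among the $\lambda_i$. Let $\bb_+$ and $\bb_-$ be the sums of the $\ba^i$ with $\lambda_i>0$ and with $\lambda_i<0$, respectively. By monotonicity, $(\bS(\bb_+)-\bS(\bb_-))[\bx_i]$ is positive if $\lambda_i>0$ and negative if $\lambda_i<0$. Thus,
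\[
0=\sum_i\lambda_i\bigl(\bS(\bb_+)-\bS(\bb_-)\bigr)[\bx_i]>0,
\]
a contradiction.

Now draw $4d$ members of the family independently and uniformly. By the claim and symmetry, a further random member fails to be dominated by their sum with probability at most $d/(4d+1)<1/4$. By Markov's inequality, with probability at least $1/2$ the sum dominates at least half of the family. We repeat the trial until this happens, remove the dominated members, and continue with the rest. After at most $1+\log_2N$ successful trials, nothing remains. The sum of the successful samples dominates the whole family.
\end{proof}

Next, we use the polynomial structure. Put $\bm\Delta(\ba)=\bG(\ba)-\bG(\mb0)\succeq0$. For $0<\eta\le1$ and $1\le i\le p$, we have $(a_e+\eta b_e)^i\ge a_e^i+\eta^pb_e^i$. Assumption~\ref{ass:psd} therefore gives
\begin{equation}\label{eq:super}
\bG(\ba+\eta\bb)\succeq\bG(\ba)+\eta^p\bm\Delta(\bb)\qquad\text{for all }\ba,\bb\ge\mb0.
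\end{equation}

The following proposition describes the effect of the reinforcement $\eta\bb+\eta\bb'$. The same matrix $\bD$ controls both the surplus in \eqref{eq:surplus} and the range in \eqref{eq:range}. This is why no condition number appears in our results.

\begin{proposition}\label{prop:reinforce}
Let $\bb$ dominate $\ba$, and let $\bb'$ dominate $\ba+2\bb$. For $0<\eta\le1$, put $\theta=\eta^p$ and
\[
\bD=\bS(\bb')-\bS(\bb),\qquad \bL(\lambda)=(1-\lambda)\bS(\ba+\eta\bb)+\lambda\bS(\bb').
\]
Then $\bD\succeq0$, and
\begin{gather}
\bS(\ba)+\theta\bD\preceq\bL(\theta)\preceq\bS(\ba+\eta\bb+\eta\bb'),\label{eq:surplus}\\
\|\bL(\lambda)-\bS(\bb)\|_\bD\le4/\theta\qquad\text{for }0\le\lambda\le1.\label{eq:range}
\end{gather}
\end{proposition}
\begin{proof}
We have $\bS(\bb)\preceq\bS(\ba+2\bb)\preceq\bS(\bb')$, so $\bD\succeq0$. The first inequality in \eqref{eq:surplus} follows from $\bS(\ba+\eta\bb)\succeq\bS(\ba)$ and $\bS(\bb')\succeq\bS(\ba)+\bD$. The second follows from (C1) and (C2), because \eqref{eq:super} gives
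\[
\bG(\ba+\eta\bb+\eta\bb')\succeq\bG(\ba+\eta\bb)+\theta\bm\Delta(\bb')\succeq(1-\theta)\bG(\ba+\eta\bb)+\theta\bG(\bb').
\]

For \eqref{eq:range}, let $\bA=\bG(\ba)$, $\bm\Gamma=\bm\Delta(\bb)$, and $\bZ(t)=\mathcal C_B(\bA+t\bm\Gamma)$ for $t\ge0$. We have $\bG(\bb)\preceq\bA+\bm\Gamma$, and two applications of \eqref{eq:super} give $\bA+2\bm\Gamma\preceq\bG(\ba+2\bb)$. Hence,
\begin{equation}\label{eq:chain}
\bS(\bb)\preceq\bZ(1)\preceq\bZ(2)\preceq\bS(\bb').
\end{equation}
Fix $\bx\in\R^B$, and let $\bz$ attain the infimum that defines $\bZ(2)[\bx]$. Using $\bz$ as a trial vector for $\bZ(1)$, we obtain
\begin{equation}\label{eq:energy}
\bm\Gamma[\bz]\le\bZ(2)[\bx]-\bZ(1)[\bx]\le\bD[\bx].
\end{equation}
Let $\bv_B=\mb0$. By (C3) and \eqref{eq:chain},
\begin{equation}\label{eq:first}
(\bA+2\bm\Gamma)[\bz+\bv]=\bZ(2)[\bx]+\bA[\bv]+2\bm\Gamma[\bv]\ge\bS(\bb)[\bx]+2\bm\Gamma[\bv].
\end{equation}
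Convexity of $\bm\Gamma[\cdot]$, with weights $1-\theta/2$ and $\theta/2$, gives $\bm\Gamma[\bz+\bv]\le\frac{2}{2-\theta}\bm\Gamma[\bv]+\frac2\theta\bm\Gamma[\bz]$. Together with \eqref{eq:energy}, this yields
\begin{equation}\label{eq:second}
(2-\theta)\bm\Gamma[\bz+\bv]\le2\bm\Gamma[\bv]+\frac4\theta\bD[\bx].
\end{equation}
Subtract \eqref{eq:second} from \eqref{eq:first} and minimize over $\bv$. This proves the first inequality in
\[
\bS(\bb)-\frac4\theta\bD\preceq\bZ(\theta)\preceq\bS(\ba+\eta\bb)\preceq\bS(\bb')=\bS(\bb)+\bD.
\]
The other two follow from \eqref{eq:super} and from $\ba+\eta\bb\le\ba+2\bb$. Since $\bL(\lambda)$ is a convex combination of $\bS(\ba+\eta\bb)$ and $\bS(\bb')$, we obtain \eqref{eq:range}.
\end{proof}

\subsection{Finite catalogs of substructures}\label{sec:catalog}

We now combine these properties to compress a family of designs.

\begin{proposition}\label{prop:compress}
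Let $\mathcal A$ be a family of $N\ge1$ admissible designs of weight at most $t$. Let $0<\gamma\le1$ and $H\ge\min\{(d+1)^2,\,4d(1+\log_2N)\}$. Then there is a list of at most
\begin{equation}\label{eq:size}
9^d(4H/\gamma)^{2pd}
\end{equation}
designs of weight at most $(1+\gamma)t$ such that every member of $\mathcal A$ is dominated by a design on the list. If $H\ge4d(1+\log_2N)$, the list can be computed at the expected cost of $(2dN)^{O(1)}$ analyses.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:helly} or~\ref{prop:sample} gives a design $\bb$ that dominates $\mathcal A$ and has $w(\bb)\le Ht$. We apply the same proposition to the monotone map $\ba\mapsto\bS(\ba+2\bb)$. This gives a design $\bb'$, equal to $2\bb$ plus at most $H$ members of $\mathcal A$, that dominates $\ba+2\bb$ for every $\ba\in\mathcal A$. In particular, $w(\bb')\le3Ht$.

Set $\eta=\gamma/(4H)$. Proposition~\ref{prop:reinforce} applies to every $\ba\in\mathcal A$ with the same $\theta$ and $\bD$. Write $\bL_\ba$ for the corresponding matrix $\bL(\theta)$. Scan $\mathcal A$ in any order, and keep $\ba$ unless $\bL_{\ba'}\succeq\bS(\ba)$ for some previously kept $\ba'$. The list consists of the designs $\ba+\eta\bb+\eta\bb'$ with $\ba$ kept. Their weights are at most $(1+4H\eta)t=(1+\gamma)t$. By \eqref{eq:surplus}, every member of $\mathcal A$ is dominated by one of them.

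Let $\ba'$ and $\ba$ be kept, in this order. If $\|\bL_\ba-\bL_{\ba'}\|_\bD\le\theta$, then \eqref{eq:surplus} gives $\bL_{\ba'}\succeq\bL_\ba-\theta\bD\succeq\bS(\ba)$, and $\ba$ would have been discarded. Hence, the balls of radius $\theta/2$ around the kept matrices $\bL_\ba$ are disjoint. By \eqref{eq:range}, they lie in the ball of radius $4/\theta+\theta/2$ around $\bS(\bb)$, in an affine space of dimension at most $d$. Comparing volumes bounds their number by $(1+8/\theta^2)^d\le9^d\theta^{-2d}$, which is \eqref{eq:size}. The cost follows from Proposition~\ref{prop:sample} and the description of the scan.
\end{proof}

\begin{theorem}\label{th:catalog}
Consider any substructure with at most $k$ interface coordinates, and let $d=k(k+1)/2$. For every $t>0$ and $0<\eps\le1$, there is a catalog of at most
\begin{equation}
9^d\left(\frac{8(d+1)^2}{\eps}\right)^{2pd}
\end{equation}
designs of weight at most $(1+\eps)t$ such that every admissible design of weight at most $t$ is dominated by a design in the catalog.
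\end{theorem}
\begin{proof}
In each admissible design of weight at most $t$, round all element weights $w_ea_e$ up to multiples of $\eps t/(3n)$. The rounded designs form a finite family, dominate the original ones, and weigh at most $(1+\eps/3)t$. If this family is non-empty, apply Proposition~\ref{prop:compress} with $H=(d+1)^2$ and $\gamma=\eps/2$. It remains to note that $(1+\eps/3)(1+\eps/2)\le1+\eps$.
\end{proof}

The theorem applies, in particular, to a whole frame of arbitrary topology, whose interface is $Q$. One list, of length depending only on $q$, $p$, and $\eps$, then contains a feasible design for every choice of the $\bm\xi_j$ and $\overline c_j$ that can be met with weight $t$.

\begin{remark}
The exponent of $1/\eps$ must be quadratic in $k$. Take $d$ linearly independent positive semidefinite $k\times k$ matrices $\bA_e$ of unit trace, and let $\bS(\ba)=\sum_ea_e\bA_e$ and $w_e=1$. If a design of weight at most $1+\eps$ dominates a design of weight one, their matrices differ by at most $\eps$ in the trace norm. The matrices of the designs of weight one fill a simplex of dimension $d-1$. Every catalog therefore has at least $c_k\eps^{-(d-1)}$ entries, for some $c_k>0$.
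\end{remark}

\subsection{Global $\eps$-optimization in near-linear time}\label{sec:algorithm}

We build the catalogs from the leaves of the tree to its root. Because domination is exact, errors accumulate only in the weight.

\begin{theorem}\label{th:main}
Let problem \eqref{eq:problem} be given with a substructuring tree of width $k$ and height $h$, and with a number $\tau$ satisfying \eqref{eq:scale}. For $0<\eps\le1$, a randomized algorithm always returns a feasible design $\hat\ba$ with
\begin{equation}\label{eq:certificate}
w(\hat\ba)/(1+\eps)\le w^*\le w(\hat\ba).
\end{equation}
Its expected number of arithmetic operations is at most $(n+\nlc)\,(2pkh/\eps)^{O(pk^2)}$, with an absolute constant in the exponent.
\end{theorem}
\begin{proof}
\emph{Algorithm.} Put $\gamma=1/\lceil4(h+1)/\eps\rceil$ and $t_0=\gamma\tau/n$. Let $\mathcal T$ consist of the budgets $t_0(1+\gamma)^i$, $i=0,1,\dots$, up to the first one that is at least $4n\tau$. Set
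\[
\Lambda=\max\{2^{10},\,pd,\,1/\gamma,\,|\mathcal T|\},\qquad H=\Lambda^3,\qquad M=\Lambda^{12pd}.
\]
We compute a list for every node and then select the result.
\begin{enumerate}
\item At a leaf $e$, list the admissible areas among $t/w_e$, $t\in\mathcal T$.
\item At any other node, form all pairs of designs from the lists of its children. Discard the pairs that are inadmissible or heavier than $4n\tau$. Group the others by the smallest $t\in\mathcal T$ that bounds their weight. Compress each non-empty group by Proposition~\ref{prop:compress}, and take the union of the results.
\item Return the lightest feasible design on the list of the root.
\end{enumerate}

\emph{Length of the lists.} We show by induction that every list has at most $M$ entries. This is clear at the leaves. At any other node, a group has $N\le M^2$ members. Since $\Lambda\ge2^{10}$,
\[
4d(1+\log_2N)\le100\,pd^2\log_2\Lambda\le100\,\Lambda^2\log_2\Lambda\le H.
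\]
The constructive part of Proposition~\ref{prop:compress} thus applies. The new list has at most
\[
|\mathcal T|\,9^d(4H/\gamma)^{2pd}\le\Lambda^{1+d+10pd}\le M
\]
entries.

\emph{Accuracy.} Let $\ba^*$ be a global minimizer, and put $W_\nu=\sum_{e\in\nu}(w_ea_e^*+t_0)$. By \eqref{eq:scale}, $t_0\le W_\nu\le(1+\gamma)w^*$. Moreover,
\begin{equation}\label{eq:loss}
(1+\gamma)^{2h+2}\le\exp(\eps/2)\le1+\eps\le2.
\end{equation}
By Proposition~\ref{prop:nested}, the restriction of $\ba^*$ to every node is admissible. We claim that the list of a node $\nu$ of height $i$ contains a design that dominates this restriction and weighs at most $(1+\gamma)^{2i+1}W_\nu$.

At a leaf, take the smallest budget that is at least $w_ea_e^*$. At any other node, pair the designs that the claim provides for the two children. By \eqref{eq:nested} and (C1), the pair is admissible and dominates the restriction of $\ba^*$. Its weight is at most $(1+\gamma)^{2i-1}W_\nu\le2w^*\le4n\tau$, so it is not discarded. The budget of its group is at most $(1+\gamma)^{2i}W_\nu$. Compression replaces the pair by a dominating design at the cost of one more factor $1+\gamma$, which proves the claim.

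The list of the root therefore contains a design that dominates $\ba^*$ and is thus feasible. By \eqref{eq:loss}, it weighs at most $(1+\eps)w^*$. This holds for every outcome of the random choices.

\emph{Cost.} We have $|\mathcal T|=O(\gamma^{-1}\log(n/\gamma))$ and $h\ge\log_2n$, so $\Lambda\le(2pkh/\eps)^{O(1)}$. The expected work at a node $\nu$ is that of $M^{O(1)}$ analyses, each with $O(pk^3|\nu|)$ operations. Further, $\sum_\nu|\nu|\le n(h+1)$. The final feasibility tests take $O(Mk^2\nlc)$ operations. Summation gives the stated bound.
\end{proof}

Together with \eqref{eq:tw}, this gives the result announced in the abstract.

\begin{corollary}
For the frame problem \eqref{eq:frame} with bounded treewidth and a bounded number $q$ of load coordinates, a feasible design of weight at most $(1+\eps)w^*$ is found, after the search for $\tau$, in $(n+\nlc)(2\log_2n/\eps)^{O(1)}$ expected arithmetic operations.
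\end{corollary}

\begin{remark}
For rational data, the numbers involved have polynomial length. Indeed, $1/\gamma$ and $1/\eta=4H/\gamma$ are integers. Every element weight that occurs is therefore an integer multiple of $t_0\gamma^{|\mathcal T|}\eta^h$, and it is $O(Hn\tau)$. The entries of the condensed matrices are ratios of minors of the assembled matrices.
\end{remark}

\subsection{Moving loads}\label{sec:moving}

A vehicle crossing a bridge produces many linearly independent loads, but each of them is local. We model this by replacing \eqref{eq:constraint} with
\begin{equation}\label{eq:local}
\bG(\ba)[\bz]-2\mb g_j^\T\bz+\overline c_j\ge0\quad\text{for all $j$ and all $\bz$ with }\bz_Q=\bm\xi_j,
\end{equation}
where $\mb g_j$ is supported in $V_{e(j)}\setminus Q$ for some element $e(j)$. For \eqref{eq:arrow}, this bounds the compliance under the load $\mb F\bm\xi_j+\mb g_j$. The vectors $\mb g_j$ do not count toward the width. As before, we assume that the problem is feasible and that $\mb0$ is infeasible.

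\begin{assumption}\label{ass:adm}
Every feasible design with positive entries is admissible.
\end{assumption}

This holds automatically if all $\mb g_j$ vanish. It also holds for every properly supported frame, i.e., if $\bK(\ba)\succ0$ for $\ba>\mb0$.

\begin{theorem}\label{th:moving}
Let the problem with constraints \eqref{eq:local} satisfy Assumption~\ref{ass:adm}. Let it be given by rational data of length $L$, together with a substructuring tree of width $k$. For $0<\eps\le1$, a deterministic algorithm finds a feasible design of weight at most $(1+\eps)w^*$ in $L^{O(1)}(kn/\eps)^{O(pk^2)}$ bit operations.
\end{theorem}
\begin{proof}
\emph{Scale.} Each constraint \eqref{eq:local} states that a bordered matrix is positive semidefinite. The smallest $t>0$ for which $t\tilde\ba$ is feasible is therefore a root of a principal minor that does not vanish identically in $t$. Its logarithm is thus bounded in absolute value by a polynomial in $L$, and we find $\tau$ satisfying \eqref{eq:scale} in polynomial time.

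\emph{Certificates.} Suppress the root of the tree, so that all inner vertices have degree three. Every edge splits the elements into two substructures. Let $\mathcal F$ be the family of all of these. Each $\nu\in\mathcal F$ with $|\nu|>1$ is the disjoint union of two members $\nu',\nu''\in\mathcal F$, which lie behind the other two edges at the adjacent vertex. Write $\bar e\in\mathcal F$ for the complement of $\{e\}$.

A \emph{certificate} for a design $\hat\ba$ is a collection of symmetric matrices $\bX_\nu$, indexed by $B_\nu$ for $\nu\in\mathcal F$, such that the following condensations exist and
\begin{subequations}\label{eq:cert}
\begin{align}
&\bX_{\{e\}}\preceq\bS_{\{e\}}(\hat a_e)&&\text{for all }e,\label{eq:cert1}\\
&\bX_\nu\preceq\mathcal C_{B_\nu}(\bX_{\nu'}+\bX_{\nu''})&&\text{for }|\nu|>1,\label{eq:cert2}\\
&\bigl(\bG_e(\hat a_e)+\bX_{\bar e}\bigr)[\bz]-2\mb g_j^\T\bz+\overline c_j\ge0&&\text{for all }j,\ e=e(j),\ \bz\in\R^{V_e},\ \bz_Q=\bm\xi_j.\label{eq:cert3}
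\end{align}
\end{subequations}
By induction on $|\nu|$, the first two conditions imply that $\hat\ba$ is admissible on $\nu$ and $\bX_\nu\preceq\bS_\nu(\hat\ba)$. Minimizing in \eqref{eq:local} over the indices outside $V_{e(j)}$ then shows that \eqref{eq:cert3} implies feasibility of $\hat\ba$.

\emph{Algorithm.} Put
\[
\eta=1/\lceil20n^2/\eps\rceil,\quad\theta=\eta^p,\quad\sigma=\theta/n,\quad
\overline\ba=2n\tau\tilde\ba,\quad\bb=2\overline\ba,\quad\bb'=6\overline\ba.
\]
The designs $\bb$ and $\bb'$ are positive and feasible. By Assumption~\ref{ass:adm} and Proposition~\ref{prop:nested}, they are admissible on every substructure. Let $\bD_\nu=\bS_\nu(\bb')-\bS_\nu(\bb)$.

We construct a $\sigma/2$-net $\mathcal N_\nu$ of the ball of radius $4/\theta$ around $\bS_\nu(\bb)$ in the norm $\|\cdot\|_{\bD_\nu}$. Symmetric elimination and scaling by powers of two give a rational matrix $\mb C$ of full column rank with $\mb C\mb C^\T\preceq\bD_\nu\preceq4\mb C\mb C^\T$. Every point of the ball equals $\bS_\nu(\bb)+\mb C\mb Y\mb C^\T$ for a symmetric $\mb Y$ of spectral norm at most $16/\theta$. Rounding the entries of $\mb Y$ to the nearest multiples of $\sigma/k$ moves the point by at most $\sigma/2$. This gives an explicit net with $(kn/\eps)^{O(pk^2)}$ points.

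We restrict $\bX_\nu$ to $\mathcal N_\nu$, and $\hat a_e$ to the multiples of $\eta\overline a_e$ in $[0,2\overline a_e]$. Each edge of the tree carries two of the matrices $\bX_\nu$. Each condition in \eqref{eq:cert} involves only the edges at one vertex and, at a leaf, its area. Dynamic programming over the tree thus finds the lightest design with a restricted certificate within the stated time.

\emph{Accuracy.} Let $\ba^*$ be a global minimizer, so $\ba^*\le\overline\ba$. The design $\ba=\ba^*+\eta\overline\ba$ is positive and feasible, and hence admissible on every substructure. We have $\ba+\eta\bb\le\bb$ and $\ba+2\bb\le\bb'$. Proposition~\ref{prop:reinforce} therefore applies on each $\nu\in\mathcal F$ and gives matrices $\bL_\nu(\lambda)$. Since $\bS_\nu(\ba+\eta\bb)\preceq\bS_\nu(\bb)$, we also have
\begin{equation}\label{eq:increment}
\bL_\nu(\lambda')-\bL_\nu(\lambda)\succeq(\lambda'-\lambda)\bD_\nu\qquad\text{for }\lambda\le\lambda'.
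\end{equation}

Let $\hat\ba$ be $\ba+\eta\bb+\eta\bb'$ rounded up to the grid. Then $\hat\ba\le\ba^*+10\eta\overline\ba\le2\overline\ba$, and
\[
w(\hat\ba)\le w^*+20\eta n^2\tau\le(1+\eps)w^*.
\]
Put $\lambda_\nu=\theta-\sigma|\nu|\ge0$. By \eqref{eq:range}, we can choose $\bX_\nu\in\mathcal N_\nu$ within $\sigma/2$ of $\bL_\nu(\lambda_\nu+\sigma/2)$. By \eqref{eq:increment},
\[
\bL_\nu(\lambda_\nu)\preceq\bX_\nu\preceq\bL_\nu(\lambda_\nu+\sigma).
\]

It remains to check that this is a certificate. If $|\nu|=1$, then $\lambda_\nu+\sigma=\theta$, and \eqref{eq:surplus} gives \eqref{eq:cert1}. If $|\nu|>1$, then $\lambda=\lambda_\nu+\sigma$ is at most $\lambda_{\nu'}$ and $\lambda_{\nu''}$. Properties (C1), (C2), and \eqref{eq:nested} give
\[
\mathcal C_{B_\nu}(\bX_{\nu'}+\bX_{\nu''})\succeq\mathcal C_{B_\nu}\bigl(\bL_{\nu'}(\lambda)+\bL_{\nu''}(\lambda)\bigr)\succeq\bL_\nu(\lambda)\succeq\bX_\nu,
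\]
which is \eqref{eq:cert2}. Finally, \eqref{eq:cert3} holds because $\ba$ is feasible, $\hat a_e\ge a_e$, and $\bX_{\bar e}\succeq\bL_{\bar e}(0)\succeq\bS_{\bar e}(\ba)$.
\end{proof}

\subsection{Lower bounds on the running time}\label{sec:lower}

The exponential time hypothesis (ETH) implies that, for some $\delta>0$, satisfiability of 3-CNF formulas with $\mu$ clauses cannot be decided in time $2^{\delta\mu}\mu^{O(1)}$ \citep{Impagliazzo2001}. We reduce this problem to the design of a continuous beam.

\begin{theorem}\label{th:lower}
Consider problem \eqref{eq:frame} for continuous Euler--Bernoulli beams with square cross-sections, allowing spans of prescribed area and groups of spans with a common area. Let the input have length $L$ and include a substructuring tree of width $k$. No deterministic algorithm finds a feasible design of weight at most $(1+\eps)w^*$
\begin{enumerate}
\item in time $g(k)(L/\eps)^{o(k^2)}$ for any function $g$, unless ETH fails;
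\item in time polynomial in $L$ and $\log(1/\eps)$ for $k=6$, unless $\mathrm P=\mathrm{NP}$;
\item in time polynomial in $L$ and $1/\eps$ for unrestricted $k$, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Equations.} Take a formula with $\mu$ clauses, none of which repeats a variable, and fix an integer $r\ge1$. For each clause, introduce two binary slack variables, and require that they and the literals sum to three. We obtain $\mu$ linear equations in $m\le5\mu$ binary variables, solvable if and only if the formula is satisfiable.

Divide the equations into $r^2$ groups of size at most $\lceil\mu/r^2\rceil$. In each group, add the equations with multipliers $1,4,4^2,\dots$. At a binary point, all residuals are integers of absolute value at most three, so the sum holds if and only if each equation does. The system becomes
\begin{equation}\label{eq:system}
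\sum_{i=1}^mx_i\bA_i=\mb R,\qquad\bx\in\{0,1\}^m,
\end{equation}
with $\bA_i,\mb R\in\mathbb Z^{r\times r}$. The entries of the $\bA_i$ are bounded in absolute value by $U=4^{\lceil\mu/r^2\rceil}$.

\emph{Beam.} Take a beam with unit spans and Young modulus $E=3$, whose supports are alternately clamped and pinned. The only degrees of freedom are the rotations at the pins. A span of area $a$ contributes the rotational stiffness $4Ea^2/12=a^2$ to its pin.

For each $i$, we use two design variables $\alpha_i,\beta_i$ and $2r+1$ pins. One pin lies between spans of areas $\alpha_i$ and $\beta_i$. A group of $r$ pins lie between spans of areas $1$ and $\alpha_i$, and another group of $r$ pins between spans of areas $1$ and $\beta_i$. With density $1/(r+1)$, the objective is $\sum_i(\alpha_i+\beta_i)$.

The load with coordinates $(\xi_0,\mb y,\mb y')\in\R\times\R^r\times\R^r$ applies the moment $\xi_0$ at the first pin, and the moment vectors $\mb y+\bA_i\mb y'$ and $\mb y-\bA_i\mb y'$ at the two groups. Its compliance is
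\begin{equation}\label{eq:beam}
\sum_{i=1}^m\left(\frac{\xi_0^2}{\alpha_i^2+\beta_i^2}+\frac{|\mb y+\bA_i\mb y'|^2}{1+\alpha_i^2}+\frac{|\mb y-\bA_i\mb y'|^2}{1+\beta_i^2}\right).
\end{equation}
We bound the compliance of $(1,\mb0,\mb0)$ by $m$. For unit vectors $\mb e_s,\mb e_t\in\R^r$, we bound the compliance of $(0,\mb e_s,\pm\mb e_t)$ by
\[
\overline c^{\,\pm}_{st}=\frac32\sum_i\bigl(1+|\bA_i\mb e_t|^2\bigr)\pm\Bigl(\sum_i\bA_i-2\mb R\Bigr)_{st}.
\]
Different indices $i$ share only the $2r+1$ load coordinates. Including the fixed spans and loads of index $i$ in the element $\alpha_i$, we obtain a substructuring tree of width $k=4r+2$.

For a \emph{binary} design $(\alpha_i,\beta_i)=(x_i,1-x_i)$, the weight and the first compliance equal $m$. By \eqref{eq:beam}, each other compliance minus its bound equals
\begin{equation}\label{eq:residual}
\pm2\Bigl(\mb R-\sum_ix_i\bA_i\Bigr)_{st}.
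\end{equation}
If \eqref{eq:system} is solvable, then $w^*\le m$ and all bounds are positive. We may thus reject the formula if some bound is not positive. Otherwise, all sufficiently large designs are feasible.

\emph{Gap.} Put $\sigma=1/(4m(1+rU^2))$ and $\eps=\sigma^2/(2m)$. Suppose that a feasible design weighs at most $(1+\eps)m$. Let $\varrho_i=(\alpha_i^2+\beta_i^2)^{1/2}$. The first constraint reads $\sum_i\varrho_i^{-2}\le m$, and hence
\[
\sum_i\Bigl(2(\alpha_i+\beta_i-\varrho_i)+(2\varrho_i+\varrho_i^{-2}-3)\Bigr)\le2\eps m=\sigma^2.
\]
The two terms satisfy
\begin{align*}
2(\alpha_i+\beta_i-\varrho_i)&=\frac{4\alpha_i\beta_i}{\alpha_i+\beta_i+\varrho_i}\ge\min\{\alpha_i,\beta_i\},\\
2\varrho_i+\varrho_i^{-2}-3&=\frac{(\varrho_i-1)^2(2\varrho_i+1)}{\varrho_i^2}\ge\min\{(\varrho_i-1)^2,1\}.
\end{align*}
Therefore, $\min\{\alpha_i,\beta_i\}\le\sigma^2$ and $|\varrho_i-1|\le\sigma$. The design is thus within $2\sigma$ of a binary design in every coordinate.

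The function $t\mapsto1/(1+t^2)$ is $1$-Lipschitz. For the loads $(0,\mb e_s,\pm\mb e_t)$, the last two numerators in \eqref{eq:beam} sum to at most $2(1+rU^2)$. Passing to the binary design thus changes each of these compliances by at most $4\sigma m(1+rU^2)=1$. The even integers \eqref{eq:residual} are consequently at most one for both signs, so they vanish. We conclude that a $(1+\eps)$-optimal design weighs at most $(1+\eps)m$ if and only if the formula is satisfiable.

\emph{Running times.} We have $L\le(2r\mu)^{O(1)}$ and $1/\eps\le(2r\mu)^{O(1)}2^{8\mu/r^2}$. Suppose that an algorithm runs in time $g(k)(L/\eps)^{\phi(k)}$ with $\phi(k)=o(k^2)$. Fixing $r$ with $8\phi(4r+2)/r^2<\delta$ contradicts ETH. The second claim follows with $r=1$, and the third with $r=\lceil\sqrt\mu\,\rceil$.
\end{proof}

In this construction, the width comes from the load patterns and the linked spans. Large interfaces make the model \eqref{eq:frame} hard even for one load. For $\bK(\ba)=\sum_ea_e^2\bv_e\bv_e^\T$ and $w_e=1$, eliminating the areas gives
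\[
w^*=\overline c^{\,-1/2}\min\Bigl\{\sum_e|s_e|^{2/3}:\sum_es_e\bv_e=\mb f\Bigr\}^{3/2},
\]
and this minimization is strongly NP-hard \citep{Ge2011}.

\begin{remark}\label{rem:sign}
Assumption~\ref{ass:psd} cannot be dropped. The inequalities $a_e^2-a_e\ge0$, $1-a_e\ge0$, and $\pm(\sum_es_ea_e-s_0)\ge0$ form a diagonal matrix inequality of width four. Deciding its feasibility is the subset sum problem.
\end{remark}

\section{Examples}\label{sec:examples}

We illustrate the hypotheses and the guarantee on the two types of problem considered by \citet{Tyburec2023}. Both illustrations are analytical.

\subsection{Multi-story frame}

Their first example is a braced one-bay frame with three stories and one load case. Each story has three design variables: one for the columns, one for the beam, and one for the braces. Extend this frame to $s$ stories, so that $n=3s$.

The largest element is a group of braces, which touches five joints. A block of consecutive stories meets the rest of the frame in at most four joints. Each joint has three degrees of freedom, and $q=1$. Repeated halving of the frame, followed by splitting each story into its three elements, therefore gives a tree with
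\[
k\le16,\qquad h\le\lceil\log_2s\rceil+2.
\]
Once $\tau$ is known, Theorem~\ref{th:main} provides the two bounds \eqref{eq:certificate} in $s\,(\log_2(4s)/\eps)^{O(1)}$ expected operations, whatever the dimensions, materials, and load. For comparison, the third dense moment relaxation has $\binom{3s+6}{6}-1$ variables, and its gap is known only after it has been solved.

\subsection{Part design}\label{sec:part}

Members of prescribed stiffness show why exact feasibility matters. Connect three springs in series, with stiffnesses $1$, $a_1^2$, and $(1+a_2^2)/\kappa$, where $\kappa>0$. Under a unit load, consider
\[
\min_{\ba\ge\mb0}\;a_1+a_2\qquad\mathrm{s.t.}\qquad1+\frac1{a_1^2}+\frac{\kappa}{1+a_2^2}\le1+\kappa.
\]
The problem is feasible, and $w^*\ge\kappa^{-1/2}$. The design $(\eps^{-1/2},0)$ exceeds the compliance bound by less than $\eps$. Yet no multiple of it is feasible, and the ratio of $w^*$ to its weight is unbounded as $\kappa\to0$.

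A small constraint violation thus gives no relative estimate of the minimum weight, and scaling need not repair it. In Theorem~\ref{th:main}, the parameter $\kappa$ affects the number of operations only through the search for $\tau$.

\section{Results and discussion}\label{sec:discussion}

We have shown that the stiffness attainable by a substructure at a given weight is covered, up to a factor $1+\eps$ in weight, by a catalog whose length does not depend on the interior. For frames of bounded treewidth with a bounded number of load patterns, this leads to exactly feasible and globally $\eps$-optimal designs at near-linear expected arithmetic cost. The guarantee is known in advance, allows members of prescribed stiffness, and holds for any set of minimizers. Moving loads can be added at polynomial cost. For fixed polynomial degree, the exponent $O(k^2)$ of the deterministic scheme is optimal under ETH.

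These results concern computational complexity. Our worst-case bounds on the lists are far too large for direct use at $k=16$, and we have not tested how long the lists are in practice. The compression step keeps a design only if it is not already covered, so the lists may be much shorter than the bounds.

The proofs require that adding material never violates a constraint. They do not cover upper bounds on the areas, stress constraints, self-weight, or eigenfrequency constraints with design-dependent mass. Remark~\ref{rem:sign} shows that an extension to non-monotone constraints must use more than bounded width. Whether Theorem~\ref{th:catalog} remains true under upper bounds on the areas is left open.

\end{document}
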